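# Optimal Weight Functions and Optimal Multipoint Methods for Large Gaussian Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the most accurate multipoint methods for polynomial systems with independent Gaussian Taylor coefficients. The dimension tends to infinity, the number of evaluations is fixed, and the variances are known and satisfy a subcriticality condition. For every sequence of function and Jacobian evaluations that begins with both at the starting point, we express the least attainable distance to the nearest root as the value of an explicit finite-dimensional problem. The lower bound holds for all adaptive and randomized methods. It is approached by methods that solve one linear least-squares problem per evaluation. For one function value and two Jacobians we find the exact error of every weight function that is analytic on a large enough disk. The best weight is a Möbius function, and no other use of three such evaluations is more accurate. When quadratic and cubic terms are present, this weight tends to Jarratt's as the initial error tends to zero.

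## 1. Introduction

Many solvers for a nonlinear system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

refine Newton's method by making extra evaluations. A much studied refinement uses one function value and two Jacobians:

$$
\begin{aligned}
y_i&=x_i-aF'(x_i)^{-1}F(x_i),\\
x_{i+1}&=x_i-W\big(F'(x_i)^{-1}F'(y_i)\big)\,F'(x_i)^{-1}F(x_i).
\end{aligned}\tag{2}
$$

Jarratt's method [1] has $a=2/3$ and $W(t)=(3t+1)/(6t-2)$. Singh and Jaiswal [2] gave conditions on the weight $W$ for orders three and four. One of their weights outperformed its competitors in most of their tests, which had dimension at most four. Other choices appear in [3, 4].

Order of convergence cannot decide among these methods. Order four fixes only three Taylor coefficients of $W$. It also cannot be exceeded without memory, by the bound conjectured by Kung and Traub [5] and proved by Colbrook [6]; see [7] for systems. Two questions remain. Which weight is the most accurate? Could a quite different rule extract more from the same evaluations?

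We answer both questions for the subcritical Gaussian systems of Definition 1, in the limit $n\to\infty$. Error means distance to the root nearest the starting point.

- Theorem 5 gives the exact error of the first step of (2), without assuming a small initial error. For each $a>0$ the best weight is unique and is a Möbius function.
- Theorem 7 ranks the analytic fourth-order weights over any fixed number of iterations, for small initial error and a nonzero quadratic part. The best ones agree with Jarratt's up to the third derivative at $t=1$.
- Theorem 10, the main result, determines the optimal error over *all* methods with any fixed sequence of further function and Jacobian evaluations. In particular, the optimal Möbius method cannot be improved (Corollary 11).

The optimal coefficients depend on the variances of the model.

For linear problems with Gaussian data, the optimality of the conditional mean is classical [8]. Average-case optimality for scalar equations was studied in [9]. Montanari and Subag [10, 11] use the same Gaussian polynomials and find the least residual attainable on a sphere by Lipschitz algorithms. High-dimensional limits are known for gradient span methods [12] and for some higher-order updates [13], and [14] identifies the best first-order method for certain estimation problems. These are the closest precedents. Our setting differs in that whole Jacobians are observed, at points where the function need not be evaluated, and may be processed arbitrarily. We use the Gaussian conditioning of Bolthausen [15] and a root count in the manner of Fyodorov and Khoruzhenko [16].

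Section 2 introduces the model and analyzes (2). Section 3 treats general multipoint methods. Section 4 compares particular weights, including in finite dimension.

## 2. Methods and Error Analysis

We begin with the class of systems and the class of methods. Norms are Euclidean norms or the induced operator norms. The abbreviation w.h.p. means "with probability tending to one as $n\to\infty$", and $o(1)$ denotes a quantity tending to zero in probability. Constants $C$ do not depend on $n$. A random quantity is *bounded* if its norm is at most $C$ w.h.p.

**Definition 1.** Let $\xi(t)=\beta+\xi_2t^2+\dots+\xi_Dt^D$, where $D\ge2$, $\beta>0$, $\xi_m\ge0$ and $\xi_D>0$. The *Gaussian system* with profile $\xi$ is

$$F(x)=x-G(x),\qquad G(x)=b+\sum_{m=2}^D B_m(x,\dots,x). \tag{3}$$

The entries of $b$ are $N(0,\beta/n)$. The map $B_m$ is the symmetrization of an $m$-linear map whose coefficients are $N(0,\xi_m/n)$. All these variables are independent. The profile is *subcritical* if

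$$\xi(t_*)=t_*,\qquad \xi'(t_*)<1\qquad\text{for some }t_*>0. \tag{4}$$

We assume (4) throughout, and we fix $R>t_*$ with $\xi'(R)<1$ and $R\xi'(R)<\xi(R)$. The starting point is $x_0=0$, so the first Newton step is $b$. The choices $x_0=0$ and $F'(0)=I$ are normalizations. A translation, or multiplication of $F$ by an invertible matrix, changes none of the results.

**Definition 2.** Let $\omega\in\{0,1\}^k$. A *method with pattern* $\omega$ is given $F(0)$ and $F'(0)$. For $j=1,\dots,k$ it chooses a node $Y_j$. It receives $F(Y_j)$ if $\omega_j=0$ and $F'(Y_j)$ if $\omega_j=1$. It then returns a point $X$. Its choices are arbitrary Borel functions of the data received and of an independent random seed, and they may depend on $n$ and $\xi$.

One step of (2) has pattern $\omega=(1)$.

### 2.1. The Nearest Root

Put $\Phi(x)=(\sqrt\beta,\sqrt{\xi_2}\,x^{\otimes2},\dots,\sqrt{\xi_D}\,x^{\otimes D})$. Then $G=\mathcal G\Phi$, where the matrix $\mathcal G$ has independent $N(0,1/n)$ entries. We have

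$$
\begin{aligned}
\langle\Phi(x),\Phi(y)\rangle&=\xi(\langle x,y\rangle),\\
\langle\Phi(x),\Phi'(y)v\rangle&=\xi'(\langle x,y\rangle)\langle x,v\rangle,\\
\langle\Phi'(x)u,\Phi'(y)v\rangle&=\xi'(\langle x,y\rangle)\langle u,v\rangle+\xi''(\langle x,y\rangle)\langle u,y\rangle\langle x,v\rangle .
\end{aligned}\tag{5}
$$

We use three standard facts.

**(G1)** Suppose $\mathcal G$ is revealed on an increasing sequence of subspaces, each chosen from the values already seen and from independent randomness. By induction, conditionally on all that has been seen, its restriction to the orthogonal complement still has independent $N(0,1/n)$ entries in orthonormal coordinates.

In particular, let $\theta_1,\dots,\theta_N$ be a fixed number of bounded vectors, each determined by the images under $\mathcal G$ of its predecessors. Gram–Schmidt orthogonalization gives $\mathcal G\theta_i=\sum_l\lambda_{il}h_l$, where the $h_l$ are independent $N(0,I/n)$ vectors and $\sum_l\lambda_{il}\lambda_{jl}=\langle\theta_i,\theta_j\rangle$. Hence

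$$\langle\mathcal G\theta_i,\mathcal G\theta_j\rangle=\langle\theta_i,\theta_j\rangle+o(1). \tag{6}$$

**(G2)** A union bound over a net of the sphere shows that the multilinear norms of the $B_m$ are bounded. Thus $G$ and $G'$ have bounded Lipschitz constants on every fixed ball.

**(G3)** Call an $n\times n$ matrix $Z$ *standard* if its entries are independent $N(0,1/n)$ variables. For fixed $i,j$,

$$\|Z^j\|\le j+1+o(1),\qquad n^{-1}\operatorname{tr}\big((Z^i)^TZ^j\big)=\delta_{ij}+o(1).$$

The first statement is a theorem of Bai and Yin [17]. For the second, the argument for (6) gives $\langle Z^ie,Z^je\rangle=\delta_{ij}+o(1)$ for each coordinate vector $e$. One then averages over $e$ on the event $\|Z\|\le3$.

Define $p_0=0$, $p_{l+1}=G(p_l)$ and $\tau_0=0$, $\tau_{l+1}=\xi(\tau_l)$. Then $\tau_l\uparrow t_*$, and (5) and (6) give

$$\langle p_l,p_m\rangle=\tau_{\min(l,m)}+o(1). \tag{7}$$

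**Lemma 3.** *Let either $y=p_L$ and $\sigma^2=\xi'(t_*)$, or $y=ab$ with $a>0$ and $\sigma^2=\xi'(a^2\beta)$. For each $\rho>\sigma$ there is a constant $C$, independent of $L$, such that w.h.p. $\|G'(y)^j\|\le C\rho^j$ for all $j\ge0$.*

*Proof.* Put $S=G'(y)$, and take $L=1$ in the second case. Let $P$ be the orthogonal projector onto $U=\operatorname{span}(p_1,\dots,p_L)$. Apply (6) to the vectors generated from an orthonormal basis of $U$. For fixed $j$ and $l$, uniformly over unit vectors $e\in U$, we obtain

$$
\begin{aligned}
\langle p_{l+1},S^{j+1}e\rangle&=\xi'(\langle p_l,y\rangle)\langle p_l,S^je\rangle+o(1),\\
\|S^{j+1}e\|^2&=\xi'(\|y\|^2)\|S^je\|^2+\xi''(\|y\|^2)\langle y,S^je\rangle^2+o(1).
\end{aligned}\tag{8}
$$

In the first case $\sigma<1$, and the first line gives $|\langle y,S^je\rangle|\le\sqrt{t_*}\,\sigma^{2j}+o(1)$. In the second case it gives $\langle y,S^je\rangle=o(1)$ for $j\ge1$. In both cases the second line then gives $\|S^jP\|\le C\sigma^j+o(1)$, with $C$ independent of $j$ and $L$.

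For $z\perp U$, the vector $\Phi'(y)z$ is orthogonal to $\Phi(p_0),\dots,\Phi(p_{L-1})$ and has squared norm $\xi'(\|y\|^2)\|z\|^2$. Given $p_1,\dots,p_L$, the matrix $SP^\perp$ is therefore distributed as $\xi'(\|y\|^2)^{1/2}ZP^\perp$ with $Z$ standard. Applying (G3) to $Z$ and to its compression to $U^\perp$, we get $\|(SP^\perp)^i\|\le(2i+1)\sigma^i+o(1)$. Now

$$S^j=\sum_{i<j}S^{j-i}P(SP^\perp)^i+(SP^\perp)^j,$$

so $\|S^j\|\le C(j+1)^2\sigma^j$ w.h.p. for each fixed $j$. Choose one $j$ for which this bound is below $\rho^j$, and use submultiplicativity. □

**Lemma 4.** *W.h.p. $F$ has exactly one root $\alpha$ in the ball $\|x\|^2\le R$. For every $\varepsilon>0$ and every sufficiently large fixed $L$, w.h.p. $\|\alpha-p_L\|\le\varepsilon$. In particular, $\|\alpha\|^2=t_*+o(1)$.*

*Proof.* Lemma 3 bounds $\|F'(p_L)^{-1}\|$ independently of $L$, and (7) gives $\|F(p_L)\|^2=\tau_{L+1}-\tau_L+o(1)$. Take $\varepsilon$ small and then $L$ large, with $t_*-\tau_L<\varepsilon^2$. By (G2), the map $x\mapsto x-F'(p_L)^{-1}F(x)$ is w.h.p. a contraction of the ball $\|x-p_L\|\le\varepsilon$ into itself. This ball then contains exactly one root.

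By the Kac–Rice formula [18], which here is the area formula for $x\mapsto F(x)+b$, the expected number of roots with $\|x\|^2\le R$ outside that ball is

$$\int_{\|x\|^2\le R}\varphi(x)\,\mathbb E\big[\,|\det F'(x)|\,\mathbf 1_{\{\|x-p_L\|>\varepsilon\}}\ \big|\ G(x)=x\big]\,dx. \tag{9}$$

Here $q=\|x\|^2$, and $\varphi(x)$ is the density of $N(0,\xi(q)I/n)$ at $x$.

The increasing function $\lambda=q\xi'(q)/\xi(q)$ stays below one on $[0,R]$. The substitution $x\mapsto x/\sqrt{\xi(q)}$ is therefore injective. Its Jacobian is $\xi(q)^{-n/2}(1-\lambda)$, so it carries $(1-\lambda)\varphi\,dx$ to a restriction of $N(0,I/n)$. Thus $\varphi\,dx$ has bounded mass and concentrates at $q=t_*$.

Condition on $G(x)=x$, and use an orthonormal basis beginning with $x/\|x\|$. The entries of $F'(x)$ are then independent, with mean matrix $\operatorname{diag}(1-\lambda,1,\dots,1)$. Their variance is at most $C/n$ in the first column and is $\xi'(q)/n$ elsewhere. Expand the determinant in principal minors of the centered part. These minors are mutually orthogonal in $L^2$, so

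$$\mathbb E\big[(\det F'(x))^2\mid G(x)=x\big]\le\sum_{i\ge0}\big(1+C(i+1)/n\big)\,\xi'(R)^i\le C.$$

Finally, if $q\to t_*$, then $\|\Phi(x)\|^2-\|x\|^2\to0$. So (6) remains true under the conditioning, with $\theta_1=\Phi(x)$. It gives $\langle p_l,x\rangle=\tau_l+o(1)$ and $\|p_l\|^2=\tau_l+o(1)$, whence $\|x-p_L\|^2=t_*-\tau_L+o(1)$. The conditional probability of the event in (9) thus tends to zero. By the Cauchy–Schwarz inequality, so does (9). □

### 2.2. The Optimal Weight Function

For $a>0$ put

$$\sigma^2=\xi'(a^2\beta),\quad \eta=\sigma^2+a^2\beta\,\xi''(a^2\beta),\quad \mu=\frac{\xi'(a\beta)}{\eta},\quad \nu=\frac{\xi'(a\beta)}{\sigma^2}.$$

The Cauchy–Schwarz inequality gives $\nu^2\sigma^2\le\xi'(\beta)<1$. Define

$$E(a)=t_*-\beta-\frac{\beta\eta\mu^2}{1-\nu^2\sigma^2}. \tag{10}$$

**Theorem 5.** *Let $\xi$ be subcritical and $a>0$. Let $W(1-s)=\sum_{j\ge0}w_js^j$ have real coefficients and radius of convergence greater than $\sigma$. Then the first step of (2) satisfies*

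$$\|x_1-\alpha\|^2=E(a)+\beta(w_0-1)^2+\beta\eta\sum_{j\ge1}\sigma^{2j-2}\big(w_j-\mu\nu^{j-1}\big)^2+o(1). \tag{11}$$

*Hence the unique best weight for the parameter $a$ is*

$$W_a(t)=1+\frac{\mu(1-t)}{1-\nu(1-t)}. \tag{12}$$

*The minimum of $E(a)$ over $a>0$ is attained in $[2/3,1]$.*

*Proof.* Put $S=G'(ab)$. Then $x_1=\sum_jw_jS^jb$, and by Lemma 3 the tails of this series are uniformly small w.h.p. By (5) and (6), $\langle b,S^jb\rangle=o(1)$ for $j\ge1$, and

$$\langle S^{i+1}b,S^{j+1}b\rangle=\sigma^2\langle S^ib,S^jb\rangle+a^2\xi''(a^2\beta)\langle S^ib,b\rangle\langle S^jb,b\rangle+o(1).$$

So the vectors $S^jb$ are asymptotically orthogonal. Their squared norms tend to $\beta$ for $j=0$ and to $\beta\eta\sigma^{2j-2}$ for $j\ge1$.

By (7) and the first line of (8), $\langle p_L,S^jb\rangle=\beta\,\xi'(a\beta)^j+o(1)$ whenever $L>j$. Lemma 4 allows us to replace $p_L$ by $\alpha$. For $j\ge1$ we have $\xi'(a\beta)^j=\eta\sigma^{2j-2}\mu\nu^{j-1}$. Expanding $\|x_1-\alpha\|^2$ and completing the squares gives (11). The weight (12) is admissible because $\nu\sigma<1$.

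For the last assertion write $\xi'(a\beta)=\sum_{m\ge1}f_ma^m$, with $f_m\ge0$. Both $\eta\mu^2$ and $\nu^2\sigma^2$ have the form

$$\Big(\sum f_ma^m\Big)^2\Big/\sum g_mf_ma^m,$$

with $g_m=(m+1)a^m$ and $g_m=a^m$, respectively. The logarithmic derivative with respect to $\log a$ is twice the mean of $m$ under the weights $f_ma^m$, minus twice its mean under the weights $g_mf_ma^m$. For $a\le2/3$ both sequences $(g_m)_{m\ge1}$ are nonincreasing, so this derivative is nonnegative. For $a\ge1$ both are nondecreasing, so it is nonpositive. By (10), $E$ is nonincreasing on $(0,2/3]$ and nondecreasing on $[1,\infty)$. □

*Particular Cases.* If $\xi(t)=\beta+\xi_mt^m$, then $\nu=a^{1-m}$ and $\mu=\nu/m$. In this situation $E(a)$ is constant, so we may take $a=2/3$.

*Case 1.* For $m=2$, formula (12) is $(3t+1)/(6t-2)$. Jarratt's weight is thus optimal on quadratic systems for every subcritical $\beta$.

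*Case 2.* For $m=3$, the optimal weight is $(6t-2)/(9t-5)$.

### 2.3. Fourth-Order Methods

In this subsection the $\xi_m$ are fixed and $\beta$ is small, which implies (4). Put

$$\Gamma_K=\xi_2^3\Big(1+\frac{(K-1)^2}{4}\Big)+\frac{\xi_2\xi_3}{3}+\frac{\xi_4}{81}.$$

**Corollary 6.** *Let $\xi_2,\xi_3>0$ and $\beta\to0$. At every minimizer $a\in[2/3,1]$ of $E$,*

$$(a,\mu,\nu)=\big(\tfrac23,\tfrac34,\tfrac32\big)+O(\beta),\qquad E(a)=\Gamma_1\beta^4+O(\beta^5).$$

*Thus the optimal method tends to Jarratt's.*

*Proof.* The function $E$ is analytic in $(a,\beta)$ near $[2/3,1]\times\{0\}$. We have

$$t_*=\beta+\xi_2\beta^2+(\xi_3+2\xi_2^2)\beta^3+(\xi_4+5\xi_2\xi_3+5\xi_2^3)\beta^4+O(\beta^5),$$

$$\eta\mu^2=\xi_2\beta+\big(3a-\tfrac94a^2\big)\xi_3\beta^2+O(\beta^3),\qquad \nu^2\sigma^2=2\xi_2\beta+O(\beta^2).$$

Hence $\beta^{-3}E(a)=\xi_3(1-3a/2)^2+\beta\,r(a,\beta)$ with $r$ analytic. A minimizer therefore satisfies $a=2/3+O(\beta)$ and $E(a)=E(2/3)+O(\beta^5)$. At $a=2/3$,

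$$\eta\mu^2=\xi_2\beta+\xi_3\beta^2+\tfrac{80}{81}\xi_4\beta^3+O(\beta^4),\qquad \nu^2\sigma^2=2\xi_2\beta+\tfrac83\xi_3\beta^2+O(\beta^3).$$

Substitution in (10) gives the stated value. Finally, $\mu=1/(2a)+O(\beta)$ and $\nu=1/a+O(\beta)$. □

In our notation the fourth-order conditions of [2] read

$$a=\tfrac23,\qquad w_0=1,\qquad w_1=\tfrac34,\qquad w_2=\tfrac98. \tag{13}$$

Put $K=5-\frac{64}{27}w_3$. This is the coefficient of $c_2^3$ in the scalar error equation. Jarratt's weight has $K=1$. Methods 1, 2 and 3 of [2] have $K=23/9$, $3$ and $-1/9$.

**Theorem 7.** *Let $\xi_2>0$, let $W$ be real analytic near $1$, and assume (13). Fix $N\ge1$. For all sufficiently small $\beta$, the iterates of (2) satisfy w.h.p.*

$$\|x_N-\alpha\|^2=\Gamma_K^{(4^N-1)/3}\,\beta^{4^N}\big(1+O(\sqrt\beta)\big),$$

*where the implied constant is independent of $n$ and $\beta$. The leading term is smallest exactly when $K=1$.*

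*Proof.* Consider any system (3) with bounded $B_m$ and small $b$, and put $v=B_2(b,b)$. Iterating $\alpha=G(\alpha)$ gives

$$
\begin{aligned}
\alpha={}&b+v+2B_2(b,v)+B_3(b,b,b)+B_2(v,v)+4B_2(b,B_2(b,v))\\
&+2B_2(b,B_3(b,b,b))+3B_3(b,b,v)+B_4(b,b,b,b)+O(\|b\|^5).
\end{aligned}
$$

Also $x_1=\sum w_jS^jb$, where

$$S=\tfrac43B_2(b,\cdot)+\tfrac43B_3(b,b,\cdot)+\tfrac{32}{27}B_4(b,b,b,\cdot)+O(\|b\|^4).$$

Subtraction yields $\alpha-x_1=H(b)+O(\|b\|^5)$, where

$$H(b)=B_2(v,v)+(K-1)B_2(b,B_2(b,v))+B_3(b,b,v)+\tfrac19B_4(b,b,b,b). \tag{14}$$

The constants depend only on $W$, $D$ and the bounds on the $B_m$.

Put $d_i=\alpha-x_i$. The system $F'(x_i)^{-1}F(x_i+\cdot)$ again has the form (3). Its multilinear maps are $B_m+O(\sqrt\beta)$, and $d_i+O(\|d_i\|^2)$ takes the place of $b$. Hence $d_{i+1}=H(d_i)+O(\sqrt\beta\,\|d_i\|^4)$. By induction,

$$d_N=H^{\circ N}(b)+O\big(\beta^{(4^N+1)/2}\big).$$

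It remains to compute the norm of the main term. Consider vectors formed from $b$ by finitely many applications of the $B_m$. By (6), $b$ and the values of different $B_m$ are asymptotically orthogonal, and

$$\langle B_m(u_1,\dots,u_m),B_m(u_1',\dots,u_m')\rangle=\frac{\xi_m}{m!}\operatorname{per}\big(\langle u_i,u'_j\rangle\big)+o(1),$$

where $\operatorname{per}$ is the permanent. By induction, expressions of different degrees in $b$ are asymptotically orthogonal.

Let $u=H^{\circ i}(b)$. The vectors $u$, $B_2(u,u)$ and $B_2(u,B_2(u,u))$ have different degrees. It follows that the four terms of $H(u)$ are asymptotically orthogonal. Up to $o(1)$, their squared norms are $\|u\|^8$ times $\xi_2^3$, $(K-1)^2\xi_2^3/4$, $\xi_2\xi_3/3$ and $\xi_4/81$. So $\|H(u)\|^2=\Gamma_K\|u\|^8+o(1)$, and the theorem follows by induction on $i$. □

## 3. Extension to Arbitrary Multipoint Methods

### 3.1. A Family of Interpolatory Methods

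Fix a pattern $\omega$ and nodes $Y_1,\dots,Y_j$. Let $\mathcal S$ be the span of $\Phi(0)$, the vectors $\Phi(Y_i)$ with $\omega_i=0$, and the ranges of $\Phi'(Y_i)$ with $\omega_i=1$. Let $\Pi$ be the orthogonal projector onto $\mathcal S$. The evaluations reveal exactly $\mathcal G\Pi$. Put

$$\hat G(x)=\mathcal G\Pi\Phi(x),\qquad \hat F(x)=x-\hat G(x).$$

By (G1), $\hat F$ is the conditional mean of $F$. It interpolates the data and can be computed from them using (5).

Let $\Psi$ be the analogue of $\Phi$ for the polynomial $\xi'$, so that $\langle\Psi(x),\Psi(y)\rangle=\xi'(\langle x,y\rangle)$. Write the projection of $\Psi(x)$ onto $\operatorname{span}\{\Psi(Y_i):\omega_i=1\}$ as $\sum c_i(x)\Psi(Y_i)$. Its squared norm $\kappa(x)$ is at most $\xi'(\|x\|^2)$. For $\|x\|^2\le R$ define

$$\pi(x)=\|\Pi\Phi(x)\|^2,\qquad Q(x)=\|x\|^2+\frac{\pi(x)-\|x\|^2}{1-\kappa(x)}. \tag{15}$$

A subscript $j$ will indicate the number of nodes. In particular, $Q_0\equiv\beta$.

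Let $V$ be a subspace containing the nodes, and let $u\in V$ and $z\perp V$. Taking inner products with the generators of $\mathcal S$ and using (5), we find

$$\Pi\Phi(u+z)=\Pi\Phi(u)+\sum c_i(u)\Phi'(Y_i)z. \tag{16}$$

The two terms on the right are orthogonal. Hence $\pi(u+z)=\pi(u)+\kappa(u)\|z\|^2$, and also $\kappa(u+z)=\kappa(u)$. The function $Q$ has the following properties.

- **(Q1)** $Q(u+z)=Q(u)$. Moreover, by (5), $Q(x)$ depends only on the inner products among $x$ and the nodes, and not on the ambient dimension.
- **(Q2)** If $\|x\|^2\le t_*$, then $Q(x)\le t_*$. Indeed, by (Q1) we may assume $\|x\|^2=t_*$, and then $\pi(x)\le\xi(t_*)=t_*$.
- **(Q3)** $Q$ is Lipschitz on $\|x\|^2\le R$, uniformly in the nodes. Indeed, $\pi$ and $\kappa$ are squared norms of projections of $\Phi$ and $\Psi$, and $\kappa\le\xi'(R)<1$.

A *tableau* is a list of vectors $y_j=(y_{j1},\dots,y_{jj})\in\mathbb R^j$, $1\le j\le k$. We regard $\mathbb R^1\subset\mathbb R^2\subset\cdots$ in the usual way. Using the $y_j$ as nodes, set $q_{-1}=0$, $q_0=\beta$ and

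$$u_j=\big(\sqrt{q_0-q_{-1}},\dots,\sqrt{q_{j-1}-q_{j-2}}\big),\qquad q_j=Q_j(u_j). \tag{17}$$

This recursion is well defined. By (Q1), $Q_{j-1}(u_j)=q_{j-1}=\|u_j\|^2$. Therefore

$$\pi_j(u_j)\ge\pi_{j-1}(u_j)=\|u_j\|^2, \tag{18}$$

which together with (Q2) gives $q_{j-1}\le q_j\le t_*$. Let

$$q_\omega=\sup q_k$$

over all tableaux. This is a problem in $k(k+1)/2$ real variables, independent of $n$.

Each tableau defines a deterministic method. Start from $X_0=z_0=b$, and for $j=1,\dots,k$ put

$$
\begin{aligned}
e_j&=z_{j-1}/\|z_{j-1}\|,&\qquad Y_j&=\sum_{i\le j}y_{ji}e_i,\\
z_j&=\operatorname*{arg\,min}_{z\perp e_1,\dots,e_j}\|\hat F_j(X_{j-1}+z)\|,& X_j&=X_{j-1}+z_j .
\end{aligned}\tag{19}
$$

If $z_{j-1}=0$, take any unit vector $e_j$ orthogonal to its predecessors. If there are several minimizers, take the shortest. By (16), finding $z_j$ is a *linear* least-squares problem. Its matrix $I-\sum c_i(X_{j-1})G'(Y_i)$ is an affine combination of the observed Jacobians.

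### 3.2. Optimality

The first lemma isolates the part of the root that the data do not determine.

**Lemma 8.** *Consider any method after $j$ evaluations, and let $\mathcal F$ denote its data and seed. Let $V$ be an $\mathcal F$-measurable subspace of bounded dimension containing the nodes, and let $u=P_V\alpha$. After $\mathcal F$ is enlarged by independent randomness, there are $\mathcal F$-measurable matrices $Z(v)$, defined for $v\in V$ with $\|v\|^2\le R$, that have the following properties.*

*(i) $I-Z(v)$ and its inverse are uniformly bounded, and $\hat F(v+z)=\hat F(v)+(I-Z(v))z$ for $z\perp V$. The map $\Lambda(v)=v-(I-Z(v))^{-1}\hat F(v)$ is bounded and has a bounded Lipschitz constant.*

*(ii) The vector $\zeta=\alpha-\Lambda(u)$ satisfies $\|\zeta\|^2=t_*-Q(u)+o(1)$. Its inner product with $\Lambda(u)$, and with any bounded $\mathcal F$-measurable vector, is $o(1)$.*

*Proof. Step 1: construction of $Z(v)$.* Apply Gram–Schmidt to the vectors $\Psi(Y_i)$ with $\omega_i=1$, in order. This gives $\psi_i=\sum_{l\le i}\gamma_{il}\Psi(Y_l)$, where we put $\psi_i=0$ in case of linear dependence. Let $U_i=\operatorname{span}(Y_1,\dots,Y_i)$. If $\psi_i\ne0$, then by (5) the map

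$$z\mapsto\sum_l\gamma_{il}\Phi'(Y_l)z\qquad(z\perp U_i)$$

is an isometry. It is chosen before the $i$th evaluation, and its range is orthogonal to everything revealed before that evaluation.

Define $Z_i$ to be $\sum_l\gamma_{il}G'(Y_l)$ on $U_i^\perp$, and an auxiliary independent standard matrix on $U_i$. If $\psi_i=0$, use the auxiliary matrix everywhere. By (G1), each $Z_i$ is standard conditionally on the past, so the $Z_i$ are independent. Add the auxiliary matrices to $\mathcal F$ and put

$$Z(v)=\sum_i\langle\Psi(v),\psi_i\rangle Z_i .$$

The identity in (i) follows from (16). The squares of the coefficients in this sum add up to $\kappa(v)\le\xi'(R)<1$.

For a fixed vector $c$ with $\|c\|^2\le\xi'(R)$, the matrix $\sum c_iZ_i$ is $\|c\|$ times a standard matrix. By (G3), its Neumann series converges geometrically w.h.p., with constants independent of $c$. The squared Frobenius norm of the sum, divided by $n$, tends to $1/(1-\|c\|^2)$. A finite net of vectors $c$ and the resolvent identity make these statements uniform in $c$. So $T(v)=(I-Z(v))^{-1}$ is bounded and Lipschitz, and uniformly in $v$

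$$n^{-1}\|T(v)\|_{\mathrm F}^2=\frac1{1-\kappa(v)}+o(1). \tag{20}$$

By conditional symmetry, $\mathcal G(2\Pi-I)$ has the same law as $\mathcal G$. Applying (G2) to both, we see that $\hat G$ and $\tilde G=G-\hat G$ are bounded and Lipschitz on the ball. This proves (i).

*Step 2: the unobserved part.* Write $\alpha=u+z$. The equation $F(\alpha)=0$ reads $\hat F(u)+(I-Z(u))z=\tilde G(\alpha)$. Hence

$$\zeta=T(u)\tilde G(\alpha).$$

Put $\theta_l=(I-\Pi)\Phi(p_l)$. Since $p_{l+1}=\hat G(p_l)+\mathcal G\theta_l$, we may reveal $\mathcal G\theta_0,\dots,\mathcal G\theta_L$ successively after $\mathcal F$. By (G1),

$$\tilde G(p_L)=\sum_{l\le L}\lambda_lh_l,\qquad \sum_l\lambda_l^2=\xi(\|p_L\|^2)-\pi(p_L),$$

where the $h_l$ are independent $N(0,I/n)$ vectors, independent of $\mathcal F$. For a bounded $\mathcal F$-measurable matrix $T$ and vector $f$, Chebyshev's inequality gives

$$\langle Th_l,Th_m\rangle=\delta_{lm}\,n^{-1}\|T\|_{\mathrm F}^2+o(1),\qquad \langle f,Th_l\rangle=o(1).$$

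Apply this with $T=T(v)$, both for the given vector $f$ and for $f=\Lambda(v)$, where $v$ runs through a finite net of the ball in $V$. By the Lipschitz bounds the estimates hold uniformly in $v$, and so at the random point $v=u$.

Thus $T(u)\tilde G(p_L)$ has the orthogonality properties in (ii). By (20), its squared norm is

$$\frac{\xi(\|p_L\|^2)-\pi(p_L)}{1-\kappa(u)}+o(1).$$

Now let $L\to\infty$ and use Lemma 4. The orthogonality properties pass to $\zeta$, and

$$\|\zeta\|^2=\frac{t_*-\pi(\alpha)}{1-\kappa(\alpha)}+o(1)=t_*-Q(\alpha)+o(1).$$

By (Q1), $Q(\alpha)=Q(u)$. □

The second lemma is deterministic. It shows that arbitrary nodes can be replaced by a tableau without loss. The rotations in its proof are an elementary form of interpolation by triangular contractions; compare [19].

**Lemma 9.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $Y_j\in\mathbb R^j$ be nodes with functions $Q_j$, and let $v_j=(s_1,\dots,s_j)$. If $\|v_k\|^2\le R$ and*

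$$\|v_j\|^2\le Q_{j-1}(v_{j-1})+\delta\qquad(1\le j\le k),$$

*then $Q_k(v_k)\le q_\omega+\varepsilon$.*

*Proof.* We construct recursively a tableau $(y_j)$ with its quantities $u_j,q_j$, vectors $v'_j=(s'_1,\dots,s'_j)$, numbers $r_j$, and linear isometries $M_j:\mathbb R^j\to\mathbb R^{j+1}$, such that

$$M_ju_j=(v'_j,r_j),\qquad M_j^TY_i=y_i\quad(i\le j).$$

Start with $u_0=0$ and $r_0=0$. At step $j$, both $q_{j-1}$ and $u_j$ are known, and $\|v'_{j-1}\|^2\le\|u_{j-1}\|^2\le q_{j-1}$. Let $s_j'$ be the number closest to $s_j$ for which $\|v'_j\|^2\le q_{j-1}$.

The vector $(M_{j-1}\oplus1)u_j$ begins with $v'_{j-1}$ and has squared norm $q_{j-1}$. A rotation of its last two coordinates therefore brings it to the form $(v'_j,r_j)$. Let $M_j$ be $M_{j-1}\oplus1$ followed by this rotation, and put $y_j=M_j^TY_j$. The rotation fixes the earlier nodes, so $M_j^TY_i=y_i$ for $i<j$ as well.

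We claim that

$$Q_j(v'_j)\le q_j. \tag{21}$$

Put $M=M_j\oplus1$ and $x=u_{j+1}$. Let $\mathcal M$ be the isometry that $M$ induces on tensors, so that $\Phi(Mx)=\mathcal M\Phi(x)$. The contraction $\mathcal M^T$ fixes $\Phi(0)$, sends $\Phi(Y_i)$ to $\Phi(y_i)$, and sends $\Phi'(Y_i)f$ to $\Phi'(y_i)M^Tf$. It therefore maps the space $\mathcal S$ of the given nodes into that of the tableau.

By (18), the projection of $\Phi(x)$ onto the latter space has norm $\|x\|$. So every unit vector $\theta\in\mathcal S$ satisfies

$$\langle\theta,\Phi(Mx)\rangle=\langle\mathcal M^T\theta,\Phi(x)\rangle\le\|x\|=\|Mx\|.$$

Thus $\pi_j(Mx)\le\|Mx\|^2=q_j$, and (15) gives $Q_j(Mx)\le q_j$. The projection of $Mx$ onto $\mathbb R^j$ is $v'_j$, so (21) follows from (Q1).

Suppose now that $\|v_{j-1}-v'_{j-1}\|\le d$. The hypothesis, (Q3) and (21) give $\|v'_{j-1}\|^2+s_j^2\le q_{j-1}+\delta+Cd$. Hence $|s_j-s'_j|\le\sqrt{\delta+Cd}$. By induction, $\|v_k-v_k'\|\to0$ as $\delta\to0$, uniformly in the nodes. One more application of (Q3) and (21) completes the proof. □

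**Theorem 10.** *Let $F$ be a subcritical Gaussian system, fix $\omega\in\{0,1\}^k$, and let $n\to\infty$.*

*(i) For every tableau, method (19) satisfies $\|X_k-\alpha\|^2=t_*-q_k+o(1)$.*

*(ii) For every method with pattern $\omega$ and every $\varepsilon>0$, w.h.p.*

$$\|X-\alpha\|^2\ge t_*-q_\omega-\varepsilon .$$

*Thus $t_*-q_\omega$ is the infimum of the limiting squared errors of all methods with pattern $\omega$.*

*Proof.* (i) We show by induction that $\|X_j\|^2=q_j+o(1)$, and that $\alpha-X_j$ is asymptotically orthogonal to every bounded vector determined by the first $j$ evaluations. Since $\|\alpha\|^2=t_*+o(1)$, this suffices. For $j=0$ it follows from Lemma 8 with $V=\{0\}$, because $\Lambda(0)=b$.

For the inductive step take $V=\operatorname{span}(e_1,\dots,e_j)$. This space is known before the $j$th evaluation and contains $X_{j-1}$. Hence $u=P_V\alpha=X_{j-1}+o(1)$, and the coordinates of $u$ in the basis $(e_i)$ are $u_j+o(1)$. Lemma 8 and (Q3) give $\|\zeta\|^2=t_*-q_j+o(1)$.

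Put $z^\circ=\Lambda(X_{j-1})-X_{j-1}$. Then $z^\circ=\alpha-\zeta-X_{j-1}+o(1)$, so $P_Vz^\circ=o(1)$. For $z\perp V$ we have

$$\hat F_j(X_{j-1}+z)=\big(I-Z(X_{j-1})\big)(z-z^\circ).$$

This matrix and its inverse are bounded, so the minimizer is $z_j=z^\circ+o(1)$. Thus $\alpha-X_j=\zeta+o(1)$. The orthogonality follows, and $\|X_j\|^2=t_*-\|\zeta\|^2+o(1)=q_j+o(1)$.

(ii) Apply Gram–Schmidt to the nodes, adding an arbitrary new direction when a node depends linearly on the earlier ones. This gives orthonormal vectors $e_j$ with $Y_j\in V_j=\operatorname{span}(e_1,\dots,e_j)$. Each $V_j$ is known before the $j$th evaluation. Identify $V_j$ with $\mathbb R^j$, and put $v_j=P_{V_j}\alpha$.

Apply Lemma 8 after $j$ evaluations, with $V=V_j$. Let $V'$ be any subspace of bounded dimension that is known at this time. The vector $\zeta$ is asymptotically orthogonal to $\Lambda(v_j)$ and to an orthonormal basis of $V'$. Therefore

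$$\|\alpha-P_{V'}\alpha\|^2=\|\Lambda(v_j)-P_{V'}\alpha\|^2+\|\zeta\|^2+o(1)\ge t_*-Q_j(v_j)+o(1). \tag{22}$$

For $j<k$, the choice $V'=V_{j+1}$ gives $\|v_{j+1}\|^2\le Q_j(v_j)+o(1)$. Lemma 9 then gives $Q_k(v_k)\le q_\omega+o(1)$. Finally, take $j=k$ and $V'=\operatorname{span}(X)$ in (22). □

*Particular Cases.* For $k=1$ the tableau is one number $y_1=a\sqrt\beta$, and $u_1=\sqrt\beta$.

**Corollary 11.** *On subcritical Gaussian systems, as $n\to\infty$, the following hold.*

*(i) Among all methods using $F(0)$, $F'(0)$ and one more Jacobian, the least limiting squared error is $\min_{2/3\le a\le1}E(a)$. It is attained by (2) with a minimizing $a$ and the weight (12).*

*(ii) Among all methods using $F(0)$, $F'(0)$ and one more function value, it is $t_*-\xi(\beta)$. It is attained by $X=b-F(b)$.*

*Proof.* In case (i), for $a>0$, formula (5) gives $\pi(u_1)=\beta+\beta\eta\mu^2$ and $\kappa(u_1)=\nu^2\sigma^2$. Hence $t_*-q_1=E(a)$. The choice $a=0$ gives no information, and negative values of $a$ are no better than positive ones because $|\xi'(-t)|\le\xi'(t)$ for $t\ge0$. Now use Theorems 5 and 10.

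In case (ii), $\kappa=0$ and $q_1=\pi(u_1)\le\xi(\beta)$. The point $b-F(b)=p_2$ attains the resulting bound, by (7) and Lemma 4. □

*Remark 12.* For small $\beta$, the value in (ii) is $2\xi_2^2\beta^3+O(\beta^4)$, whereas the value in (i) is $O(\beta^4)$ if $\xi_2>0$. On these systems the second Jacobian in (2) therefore cannot be replaced by a function value without losing fourth-order accuracy.

## 4. Comparison of Particular Methods

### 4.1. Large Dimension

Table 1 lists values of the exact formula (11); they are not simulations. The last column is a lower bound for every method with the same three evaluations.

**Table 1.** Limit of $\|x_1-\alpha\|^2$ as $n\to\infty$.

| $\xi(t)$ | Newton | Method 2 of [2] | Method 3 of [2] | Jarratt | Optimal weight |
|---|---|---|---|---|---|
| $1/5+t^2$ | 0.0764 | 0.0156 | 0.0127 | 0.0097 | 0.0097 |
| $3/8+t^3$ | 0.1250 | 0.0488 | 0.0407 | 0.0432 | 0.0338 |

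### 4.2. Finite Dimension

For a scalar quadratic equation the best value of $K$ is $0$, while Theorem 7 selects $K=1$. The transition between the two can be computed exactly.

**Proposition 13.** *For quadratic Gaussian systems of dimension $n$, the mean square of the leading error (14) is minimized by*

$$K_n=\frac{(n-1)(n^2-n+8)}{n^3+2n^2+23n+34}.$$

*By this criterion, Method 3 of [2] is better than Jarratt's method for $n\le6$ and worse for $n\ge7$.*

*Proof.* By homogeneity and rotational invariance, take $b$ to be the first coordinate vector and take $\xi_2=n$. The matrix $S=B_2(b,\cdot)$ has independent entries, of variance $1$ in the first column and $1/2$ elsewhere. We have $H(b)=B_2(v,v)+(K-1)S^3b$. Splitting $v=Sb$ into its components along $b$ and $b^\perp$ gives

$$\mathbb E[B_2(v,v)\mid S]=2S_{11}S^2b-S_{11}^2Sb .$$

Summing over the fifteen pairings in Wick's formula, we obtain

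$$\mathbb E\|S^3b\|^2=\frac{n^3+2n^2+23n+34}{4},$$

$$\mathbb E\,S_{11}\langle S^2b,S^3b\rangle=\frac{n^2+7n+22}{2},\qquad \mathbb E\,S_{11}^2\langle Sb,S^3b\rangle=\frac{7n+23}{2}.$$

Hence $\mathbb E\langle B_2(v,v),S^3b\rangle=(2n^2+7n+21)/2$, and the quadratic function $K\mapsto\mathbb E\|H(b)\|^2$ has its minimum at $K_n$. The value $K=-1/9$ is better than $K=1$ exactly when $K_n<4/9$. This inequality is $5n^3-26n^2-11n-208<0$, and the only positive zero of this cubic lies between $6$ and $7$. □

## 5. Conclusion

For large subcritical Gaussian systems, the best accuracy attainable from any fixed sequence of function and Jacobian evaluations is obtained by optimizing the recursion (17), and the interpolatory methods (19) approach it. With one function value and two Jacobians, the optimum is a weight-function method with a Möbius weight. For quadratic systems, Jarratt's method attains this optimum. Proposition 13 shows that a ranking of fourth-order methods on very small systems can be reversed on larger ones.

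## References

[1] P. Jarratt, "Some fourth order multipoint iterative methods for solving equations," *Mathematics of Computation*, vol. 20, pp. 434–437, 1966.

[2] A. Singh and J. P. Jaiswal, "Several new third-order and fourth-order iterative methods for solving nonlinear equations," *International Journal of Engineering Mathematics*, vol. 2014, Article ID 828409, 2014.

[3] J. R. Sharma, R. K. Guha, and R. Sharma, "An efficient fourth-order weighted-Newton method for systems of nonlinear equations," *Numerical Algorithms*, vol. 62, pp. 307–323, 2013.

[4] D. K. R. Babajee, A. Cordero, F. Soleymani, and J. R. Torregrosa, "On a novel fourth-order algorithm for solving systems of nonlinear equations," *Journal of Applied Mathematics*, vol. 2012, Article ID 165452, 2012.

[5] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, pp. 643–651, 1974.

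[6] M. J. Colbrook, "Adversarial Wronskians: a proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[7] R. A. Castro Marín, "Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations," arXiv:2611.08801, 2026.

[8] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[9] E. Novak, K. Ritter, and H. Woźniakowski, "Average-case optimality of a hybrid secant-bisection method," *Mathematics of Computation*, vol. 64, pp. 1517–1539, 1995.

[10] A. Montanari and E. Subag, "Solving systems of random equations via first and second-order optimization algorithms," arXiv:2306.13326.

[11] A. Montanari and E. Subag, "Tight Lipschitz hardness for solving random polynomial equations," arXiv:2611.28390, 2026.

[12] F. Benning and L. Döring, "Gradient span algorithms make predictable progress in high dimension," *Journal of Machine Learning Research*, vol. 27, 2026; arXiv:2410.09973.

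[13] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees," arXiv:2507.19611, 2025.

[14] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[15] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Communications in Mathematical Physics*, vol. 325, pp. 333–366, 2014.

[16] Y. V. Fyodorov and B. A. Khoruzhenko, "Nonlinear analogue of the May–Wigner instability transition," *Proceedings of the National Academy of Sciences*, vol. 113, pp. 6827–6832, 2016.

[17] Z. D. Bai and Y. Q. Yin, "Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang," *Probability Theory and Related Fields*, vol. 73, pp. 555–569, 1986.

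[18] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[19] E. C. Lance, "Some properties of nest algebras," *Proceedings of the London Mathematical Society*, vol. 19, pp. 45–68, 1969.
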